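\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cut}{\mathtt{Cut}}
\newcommand{\Alg}{\texttt{TD-CUT}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\gap}{gap}

\title{Model-free Average-reward Reinforcement Learning\\
with Nearly $\sqrt T$ Regret without the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xie showed that an agent with the memory of a Q-table can attain $\sqrt T$ regret in average-reward Markov decision processes. Their method needs a fixed transition kernel. We show that the exponent $1/2$ does not. We let rewards and transitions depend adversarially on the whole history, and compete with any gain $\rho$ for which a stationary policy and a bias function $h$ satisfy the Bellman inequality. This covers stochastic games in which the opponent's actions are hidden, and agents whose state is only a summary of their history. We give a model-free algorithm whose regret, with $S$ states and $A$ actions, is
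$(1+\spn(h))\sqrt{AT}\cdot S^{O(\sqrt{\log T})}$
up to logarithms. It stores $O(SA+S\sqrt{\log T})$ numbers, takes $O(A+S\sqrt{\log T})$ time per step, and does not know $\spn(h)$. To our knowledge, no exponent below $2/3$ was known for these problems with an efficient algorithm of any kind. The dependence on $S$ is quasi-polynomial. The main tool is a recursive search for the bias function that uses nearly linear memory and only one-sided feedback.
\end{abstract}

\section{Introduction}

A model-free algorithm keeps a few numbers for each state-action pair and never estimates the transition kernel. There are two reasons to want one. It saves memory, and it may keep working when there is no kernel to estimate. The second reason matters whenever another player acts unseen, or the agent's state omits part of the past.

For average-reward problems, the regret of model-free learning long stood at $T^{2/3}$ \citep{wei2020}. \citet{zhang2023} brought it down to $\widetilde O(S^5A^2\spn(h^*)\sqrt T)$ in weakly communicating Markov decision processes (MDPs), with $O(SA)$ memory. Their result settles the exponent as far as the first reason is concerned, but gives up the second. Their algorithm averages a reference value function over all past visits to a state-action pair, and this average predicts the next visit only if the kernel has not changed.

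Outside MDPs the exponent $2/3$ has remained. It is the best rate known to us for average-reward stochastic games without an ergodicity assumption, even when the opponent's actions are observed and a model is stored \citep{wei2017}. It is also the best rate reported for agents that compress their history \citep{dong2022}. This leads to the question studied here:
\begin{quote}
\emph{Does an efficient model-free agent need the Markov property to beat $T^{2/3}$?}
\end{quote}

\paragraph{Contributions.} We show that it does not.
\begin{itemize}
\item We give an algorithm, \Alg, whose regret is $T^{1/2+o(1)}$ in every environment that satisfies a Bellman inequality (Theorem~\ref{thm:main}). The environment may be adaptive and the comparator policy may be randomized. The algorithm needs little more memory than a Q-table.
\item When the comparator is deterministic, $O(S\sqrt{\log T})$ numbers suffice, whatever the number of actions (Theorem~\ref{thm:pure}).
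\item Both results rest on a deterministic procedure for a search problem with one-sided feedback (Theorem~\ref{thm:cut}). Value iteration needs a number of queries linear in the inverse accuracy. Our procedure needs a subpolynomial number, in nearly linear memory.
\end{itemize}

The result falls short of a $\mathrm{poly}(S)\sqrt T$ bound. For each $\alpha>0$ the extra factor is at most $S^{O(\alpha^{-1}\log S)}T^\alpha$, so the gain over $T^{2/3}$ begins only when $T\ge S^{c\log S}$ for a constant $c$. For MDPs, sharper bounds are known.

\subsection{Additional Related Work}

Table~\ref{tab:compare} lists the closest average-reward results.

\begin{table}[t]
\caption{Dependence of average-reward regret on $T$, up to logarithms. The earlier bounds are polynomial in $S$, while ours is quasi-polynomial. For agent states we show the case of zero distortion.}
\label{tab:compare}
\begin{center}\small
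\begin{tabular}{l|l|l|c}
\hline
\textbf{Work} & \textbf{Environment} & \textbf{Regret} & \textbf{Model-free}\\ \hline
\citet{wei2020} & weakly communicating MDP & $T^{2/3}$ & yes\\
\citet{zhang2023} & weakly communicating MDP & $\sqrt T$ & yes\\
\citet{wei2017} & ergodic game, observed opponent & $\sqrt T$ & no\\
\citet{wei2017} & communicating game, observed opponent & $T^{2/3}$ & no\\
\citet{dong2022} & agent states, $T$ known & $T^{2/3}$ & yes\\ \hline
\textbf{This paper} & any, with a Bellman inequality & $T^{1/2+o(1)}$ & yes\\ \hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Average-reward MDPs.} Regret of order $\sqrt T$ is unavoidable \citep{jaksch2010}. Model-based algorithms now match the minimax rate \citep{boone2024,zamir2026}. With a simulator, model-free algorithms match the minimax sample complexity \citep{zurek2026}. All of these results assume a fixed kernel.

\paragraph{Hidden opponents and agent states.} In episodic games with hidden opponent actions, \citet{tian2021} obtain regret $N^{2/3}$ over $N$ episodes with a model-free algorithm. \citet{liu2026a} adapt this rate to the opponent's variability. \citet{appel2025} obtain $\sqrt N$ with an inefficient algorithm when the opponent may react to the learner's action, and \citet{liu2026b} obtain $\sqrt N$ for simultaneous moves. These bounds grow with the episode length $\tau$. Cutting one trajectory into episodes costs $\spn(h)T/\tau$, so even an episodic bound $\tau\sqrt N$ gives only $T^{2/3}$ in our setting. For agent states, \citet{dong2022} prove a $T^{4/5}$ bound and remark that $T^{2/3}$ is attainable when $T$ is known.

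\paragraph{Fixed points and mean-payoff games.} Our critic borrows two ideas from this area. The first is that a local inequality constrains where the difference between the solution and the current guess can peak. \citet{chen2024} use such constraints to find fixed points of $\ell_\infty$-contractions with polynomially many queries. The second is to recurse with half the size bound, because two disjoint sets cannot both contain more than half of the relevant coordinates. \citet{parys2019} uses this for parity games, following \citet{calude2017}.

Quasi-polynomial algorithms for mean-payoff games and $\ell_\infty$-contractions appeared recently \citep{openai2026,soleymani2026}, followed by a polynomial one (see \citealp{fearnley2026}). We claim no novelty for recursing on both a numerical scale and a size bound. Those algorithms evaluate a fixed map at all coordinates. Our learner has no fixed map, and it hears about only one coordinate, which the environment chooses. We do not know how to use them under this feedback, and Section~\ref{sec:critic} is designed for it.

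\section{Preliminaries}\label{sec:prelim}

Let $\mS$ and $\mA$ be finite sets of sizes $S\ge2$ and $A$, and let $T\ge 2$. At time $t=1,\dots,T$ the agent sees $s_t\in\mS$. For every action $a$, the environment fixes a distribution $P_t(\cdot\mid a)$ on $[0,1]\times\mS$. It may depend on the entire past and on hidden variables, and the agent does not see it. The agent then draws $a_t$ with fresh randomness and observes $(r_t,s_{t+1})\sim P_t(\cdot\mid a_t)$.

Let $\mathcal F_t$ be the $\sigma$-field generated by everything, including $P_t$, that precedes the draw of $a_t$. We write $\E_{t,a}$ for expectation over $(r,s')\sim P_t(\cdot\mid a)$.

\begin{definition}
A \emph{certificate} is a non-random triple $(\rho,h,\pi)$, with $\rho\le1$, $h\in\R^{\mS}$ and $\pi:\mS\to\Delta(\mA)$, such that almost surely, for all $t\le T$,
\begin{equation}\label{eq:cert}
\sum_a\pi(a\mid s_t)\,\E_{t,a}\big[r+h(s')\big]\ \ge\ \rho+h(s_t).
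\end{equation}
The regret against it is $\mathrm R(T)=\sum_{t=1}^T(\rho-r_t)$.
\end{definition}

Summing \eqref{eq:cert} shows that $\pi$ earns at least $\rho T-\spn(h)$ in expectation. The agent knows no part of the certificate. There are three main examples.

\paragraph{Weakly communicating MDPs.} The optimal gain, bias and policy form a certificate, and $\mathrm R(T)$ is the usual regret.

\paragraph{Stochastic games.} An opponent secretly picks $b_t$ at the same time as the agent picks $a_t$. Suppose that Shapley's equation
\[
\rho+h(s)=\max_{p\in\Delta(\mA)}\ \min_b\ \sum_a p(a)\big[r(s,a,b)+P(\cdot\mid s,a,b)^\top h\big]
\]
has a solution. With $\pi(\cdot\mid s)$ a maximizer, $(\rho,h,\pi)$ is a certificate against every opponent, and $\rho$ is the value of the game. Here $\pi$ may have to be randomized.

\paragraph{Agent states.} Let $s_t=\phi(\xi_t)$ be a function of the history $\xi_t$. Suppose that the optimality equation on histories,
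\[
\rho^*+q^*(\xi,a)=\E[r+h^*(\xi')\mid \xi,a],\qquad h^*=\max_a q^*(\cdot,a),
\]
has a bounded solution. Suppose also that some table $\bar q$ satisfies $|q^*(\xi,a)-\bar q(\phi(\xi),a)|\le\zeta/2$ everywhere. Put $h=\max_a\bar q(\cdot,a)$ and let $\pi$ be greedy for $\bar q$. For $s=\phi(\xi)$,
\[
\E[r+h(s')\mid\xi,\pi(s)]\ \ge\ \rho^*+q^*(\xi,\pi(s))-\zeta/2\ \ge\ \rho^*-\zeta+h(s).
\]
So $(\rho^*-\zeta,h,\pi)$ is a certificate, with $\pi$ deterministic and $\spn(h)\le\spn(h^*)+\zeta$. Regret against the best history-dependent gain $\rho^*$ is $\mathrm R(T)+\zeta T$.

\paragraph{Notation.} We write $\spn(v)=\max v-\min v$, and $v_I$ for the restriction of $v$ to $I$. Inequalities between vectors, and sums of a vector and a scalar, are taken coordinatewise. For a vector $x$ that is clear from context, $I\subseteq\mS$, $q\in\R^I$ and $i\in I$, let
\[
\gap^I_i(q)=\max_{j\in I}(x_j-q_j)-(x_i-q_i)\ \ge 0 .
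\]
Adding a constant to $x$ or $q$ does not change any gap.

\section{Overview of Techniques}

As in \citet{zhang2023}, only differences of the bias function matter. They estimate these differences from the rewards collected between visits to two states. Under \eqref{eq:cert} this is impossible, because the environment may pay more than the inequality requires. We instead propose a value function and wait for it to be contradicted.

\smallskip\noindent\textbf{An actor that raises alarms.}
Fix a target gain $g$ and a value function $V$. The actor plays a softmax of its accumulated temporal-difference (TD) errors, as in the classical actor--critic method \citep[Section~6.6]{sutton1998}. It raises an alarm at $s$ when the accumulated error of some action at $s$ becomes very negative. Until then the rewards keep pace with $g$, since TD errors telescope. If $g$ is a little below $\rho$, then with high probability no alarm occurs at a state where $h-V$ is nearly maximal, after a small change of variables in $h$. The proof uses a supermartingale and needs no stationarity.

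\smallskip\noindent\textbf{A critic that needs few alarms.}
With step size $\eta$, each alarm costs $\widetilde O(SA/\eta)$ regret, and the margin between $g$ and $\rho$ costs about $\eta T$. For regret near $\sqrt T$ we need $\eta\approx T^{-1/2}$, so we can afford only $T^{o(1)}$ alarms. An alarm justifies lowering $V(s)$ by just $\eta$. An optimistic critic that makes only justified moves can therefore be forced to hear polynomially many alarms. Our critic makes much larger moves, some of them wrong. We arrange that all wrong moves of a recursive call fall in a single stage, which limits their effect.

\smallskip\noindent\textbf{Surplus pays for the search over gains.}
A good run of rewards does not show that $\rho$ is large, so we cannot bisect on $g$. We keep only an upper bound $U$, and at time $n$ we try the target $U-C/n$, where $C$ bounds the shortfall of one trial. If the target is rejected, the bound on the gain falls by $C/n$ for all $n$ past steps. This cancels the cost of the trial.

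\section{Main Results}

\subsection{Algorithm}

The inputs are $T$, a confidence level $\delta\in(0,1)$ and a step size $\eta\in[1/T,1]$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\big\lceil\sqrt{\log_2T}\,\big\rceil,\qquad K=40S\cdot4^{\ell},\qquad
Q=(440S^6)^{\ell}K^{\lfloor\log_2S\rfloor+1},\\
\iota=\ln\frac{16SAT^3}{\delta},\qquad C=\frac{2SAQ\iota}{\eta},\qquad
\Gamma=5SAQ\iota\log_2(2T).
\end{gathered}
\end{equation}

Algorithm~\ref{alg:main} runs a sequence of \emph{trials}, each with its own target gain. A trial is divided into \emph{epochs}, each with its own value function. The value functions come from the critic $\Cut$ of Section~\ref{sec:critic}. The critic is interactive. It posts a query $q\in\R^{\mS}$, waits for a state as the answer, and then either posts another query or returns. If it returns, the trial is \emph{rejected}.

\begin{algorithm}[ht]
\caption{\Alg}\label{alg:main}
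\begin{algorithmic}[1]
\STATE $U\leftarrow1$, $t\leftarrow1$.
\WHILE{$t\le T$}
\STATE $n\leftarrow t$, \ $t_{\rm end}\leftarrow\min\{2n,T+1\}$, \ $g\leftarrow\max\{0,U-C/n\}$. \hfill\emph{(new trial)}
\STATE Start a fresh call $\Cut(\mS,0,\eta^{-2},S)$.
\WHILE{the call has not returned and $t<t_{\rm end}$}
\STATE $V\leftarrow\eta q$, where $q$ is the posted query. Set $w(s,a)\leftarrow0$ for all $s,a$. \hfill\emph{(new epoch)}
\REPEAT
\STATE $s\leftarrow s_t$. Play $a$ with probability proportional to $e^{w(s,a)}$. Observe $r_t,s_{t+1}$.
\STATE $w(s,a)\leftarrow w(s,a)+\eta\big(r_t-g+V(s_{t+1})-V(s)\big)$, \ $t\leftarrow t+1$.
\UNTIL{$w(s,a)\le-\iota$ (an \emph{alarm} at $s$) or $t=t_{\rm end}$}
\STATE If there was an alarm at $s$, give the answer $s$ to the call.
\ENDWHILE
\STATE If the call has returned, set $U\leftarrow g$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{The sequential actor.} For deterministic comparators we use a simpler actor. Order the actions. At state $s$, play the first action with $w(s,a)>-\iota$, and update $w$ as before. Raise an alarm at $s$ once no such action remains. Only the current action and its score need to be stored for each state.

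\subsection{Theoretical Guarantee}

\begin{theorem}\label{thm:main}
For every environment and every certificate $(\rho,h,\pi)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\mathrm R(T)\le\big(2\spn(h)+3\big)\eta T+\Gamma/\eta .
\end{equation}
In particular, there is an absolute constant $c$ such that the choice $\eta=\min\{1,\sqrt{\Gamma/T}\}$ gives
\begin{equation}\label{eq:rate}
\mathrm R(T)\le\big(1+\spn(h)\big)\sqrt{AT\ln(2A/\delta)}\cdot S^{\,c\sqrt{\log_2 T}} .
\end{equation}
The algorithm stores $O(SA+S\sqrt{\log T})$ numbers and performs $O(A+S\sqrt{\log T})$ operations per step.
\end{theorem}

\begin{theorem}\label{thm:pure}
If $\pi$ is deterministic, then \eqref{eq:main} and \eqref{eq:rate} also hold with the sequential actor. That algorithm stores $O(S\sqrt{\log T})$ numbers.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

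\paragraph{Regret optimality.} MDPs are a special case, so the exponent $1/2$ cannot be lowered. For every $\alpha>0$, the AM--GM inequality gives
\[
S^{\,c\sqrt{\log_2T}}\le T^\alpha\, S^{\,c^2\log_2S/(4\alpha)} .
\]
If a bound $H\ge\spn(h)$ is known, tuning $\eta$ in \eqref{eq:main} replaces $1+\spn(h)$ by $\sqrt{1+H}$ in \eqref{eq:rate}. In a game, the bound does not depend on the number of the opponent's actions.

\paragraph{Memory and computation.} The algorithm stores no transition counts and no past observations. As usual, we count real numbers and arithmetic operations, including exponentiation and sampling. The critic does not exploit high precision: up to a common unit, its values are integers of $O(\log T+\sqrt{\log T}\log S)$ bits.

\section{Main Results for the Critic}\label{sec:critic}

The critic faces the following problem, in which the unit of value is $\eta$. There is an unknown $x\in\R^I$. The answer to a query $q$ is a coordinate $i$ with $\gap^I_i(q)\ge1$, chosen by an adversary. Given $z$ and a large $\Lambda$, the critic must name a coordinate whose gap at $z$ is nearly $\Lambda$ or more, using only queries between $z-\Lambda$ and $z$. If $\spn(x-z)$ is well below $\Lambda$, there is no such coordinate. A return then shows that some answer broke the rule, which is how a target gain is rejected.

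\subsection{A Warm-Up}

Start from $u=z$, query $u$, and lower the answered coordinate by $1$. The quantity $M=\max_i(x_i-u_i)$ never changes. So once a coordinate has been lowered by $\Lambda$, its gap at $z$ is at least $\Lambda$. This is value iteration, and it can take about $|I|\Lambda$ queries.

We could take steps of size $\beta\gg1$ and justify each by a recursive call at scale $\beta$. This saves nothing, since the number of calls grows by the factor that the scale shrinks. To gain, we give each call a parameter $m$. The call has to be correct only if at most $m$ coordinates have a gap smaller than its scale. Calls with smaller $m$ are cheaper.

\subsection{The Recursive Algorithm}

Algorithm~\ref{alg:cut} takes all its steps on the advice of \emph{fast} calls, which have parameter $m/2$. A fast call can be wrong, and then $M$ rises. But this happens only if more than $m/2$ coordinates have small gaps. If we could keep those coordinates out of later fast calls, fewer than $m/2$ candidates would remain, and no further step would be wrong.

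We therefore confine fast calls to a set $Y$. A \emph{slow} call, with parameter $m$, runs on the other coordinates and nominates those with large gaps for admission to $Y$. The two calls must run at the same time, because the adversary decides which of them gets the next answer. They also interfere. The fast call has to query below the slow one for its answers to be valid, and this can invalidate the answers to the slow call. Such interference requires that some coordinate of $Y$ has been lowered while its gap was small, which can happen only $O(S^2)$ times while $M$ is constant. So we admit a coordinate only after more than $10S^2$ nominations. The number of slow calls is then polynomial in $S$, however large the ratio $K$ between scales is.

\begin{algorithm}[ht]
\caption{$\Cut(I,z,\Lambda,m)$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE If $\Lambda\le1$ or $m<1$, post the query $z$ and \textbf{return} the answer.
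\STATE $u\leftarrow z$, \ $\lambda\leftarrow\Lambda/K$, \ $\beta\leftarrow\lambda/(5S)$, \ $W\leftarrow\Lambda/(10S)$. Write $\lambda_y=\lambda-4y\beta$.
\STATE \label{line:stage} $u^0\leftarrow u$, \ $Y\leftarrow\emptyset$, \ $c_i\leftarrow0$ for all $i\in I$. \hfill\emph{(new stage)}
\STATE \label{line:start} Discard any running subcalls. With $y=|Y|$, start\\
\quad the slow call $\Cut(I\setminus Y,\ u_{I\setminus Y},\ \lambda_y,\ m)$, if $Y\ne I$;\\
\quad the fast call $\Cut(Y,\ u_Y-\lambda_y-\beta,\ 2\beta,\ m/2)$, if $Y\ne\emptyset$.
\LOOP
\STATE Post the concatenation of the subcalls' queries. Pass the answer to the subcall whose index set contains it.
\IF{the fast call returns $i$}
\STATE $u_i\leftarrow u_i-\beta$. \hfill\emph{(a lowering)}
\STATE If $z_i-u_i\ge\Lambda-3\lambda$, \textbf{return} $i$.
\STATE If $u^0_i-u_i\ge W$, go to line~\ref{line:stage}.
\STATE Restart the fast call with the new $u$. The slow call keeps running.
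\ELSIF{the slow call returns $i$}
\STATE $c_i\leftarrow c_i+1$.
\STATE If $c_i>10S^2$, set $Y\leftarrow Y\cup\{i\}$. Otherwise set $Y\leftarrow\emptyset$ (a \emph{reset}).
\STATE Go to line~\ref{line:start}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The constants $S$ and $K$ are the same at every level of the recursion.

\begin{theorem}\label{thm:cut}
Let $K\ge40S$ and $\emptyset\ne I\subseteq\mS$. Let $j,k\ge0$ be integers with $0<\Lambda\le K^j$ and $0\le m<2^k$.
\begin{enumerate}
\item[(i)] Whatever the answers, every query of $\Cut(I,z,\Lambda,m)$ lies between $z-\Lambda$ and $z$, and the call returns after at least one and at most $(440S^6)^jK^k$ queries.
\item[(ii)] Let $x\in\R^I$, and suppose that
\begin{enumerate}
\item[(a)] every answer $i$ to a query $q$ satisfies $\gap^I_i(q)\ge1$, and
\item[(b)] at most $m$ coordinates $i\in I$ satisfy $\gap^I_i(z)<\Lambda$.
\end{enumerate}
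Then the returned coordinate $i$ satisfies $\gap^I_i(z)\ge\big(1-\frac1{5S}\big)\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cut}. With $m=S$ and $K\approx 40S\cdot2^{\sqrt{\log_2\Lambda}}$, the number of queries is $S^{O(\log S+\sqrt{\log\Lambda})}$.

\section{Conclusions}

The regret exponent $1/2$ of model-free average-reward learning follows from the Bellman inequality alone. It requires no fixed kernel, no view of the opponent and no knowledge of the span. Our reduction turns any critic with $Q$ queries into a learner with regret $\widetilde O((1+\spn(h))\sqrt{QSAT})$. A critic with $\mathrm{poly}(S,\log\Lambda)$ queries and nearly linear memory would therefore give a model-free $\mathrm{poly}(S)\sqrt{AT}$ bound, up to logarithms and the span. We leave its existence open.

\appendix

\section{Technical Lemmas}

\begin{lemma}[Ville's inequality]\label{lem:ville}
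If $(X_t)$ is a nonnegative supermartingale that starts at $1$, then $\Pr(\sup_tX_t\ge b)\le1/b$ for every $b>0$.
\end{lemma}

The next lemma turns \eqref{eq:cert} into a bound on an exponential moment. Because of the change of variables, the loss in gain is linear in the span.

\begin{lemma}\label{lem:exp}
Let $(\rho,h,\pi)$ be a certificate with $0\le h\le H$ and $\eta H\le1/2$. Define
\[
\tilde h=-\eta^{-1}\ln(1-\eta h),\qquad\text{so that}\qquad 0\le\tilde h\le\eta^{-1}\ln2 .
\]
If $0\le g\le\rho-\eta(H+3)$, then almost surely, for all $t\le T$,
\[
\sum_a\pi(a\mid s_t)\,\E_{t,a}\Big[e^{-\eta(r-g+\tilde h(s')-\tilde h(s_t))}\Big]\le e^{-2\eta^2}.
\]
\end{lemma}

\begin{proof}
We have $|g-r|\le1$, $\eta\le1$, and $e^v\le1+v+v^2$ for $|v|\le1$. Hence
\begin{align*}
e^{\eta(g-r)}\big(1-\eta h(s')\big)
&\le\big(1+\eta(g-r)+\eta^2\big)\big(1-\eta h(s')\big)\\
&\le1+\eta\big(g-r-h(s')\big)+\eta^2(H+1).
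\end{align*}
By \eqref{eq:cert}, the mean of the last expression under $\pi$ is at most
\[
1-\eta h(s_t)-\eta(\rho-g)+\eta^2(H+1)\le1-\eta h(s_t)-2\eta^2 .
\]
Divide by $1-\eta h(s_t)\in[1/2,1]$ and use $e^{-\eta\tilde h}=1-\eta h$. The sum in the lemma is at most $1-2\eta^2\le e^{-2\eta^2}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:pure}}\label{app:main}

The proof has three steps. We bound the shortfall of one trial, show that a target safely below $\rho$ is not rejected, and sum over trials. Theorem~\ref{thm:cut} is used as a black box. We treat the two actors together.

Let $H=\spn(h)$, and shift $h$ so that $0\le h\le H$. If $\eta H>1/2$, the right side of \eqref{eq:main} exceeds $T$ and there is nothing to prove. So assume $\eta H\le1/2$. Put
\[
x=\tilde h/\eta,\qquad \Lambda=\eta^{-2},\qquad \rho'=\rho-\eta(H+3).
\]
We have $\Lambda\le T^2\le4^{\ell^2}\le K^\ell$ and $S<2^{\lfloor\log_2S\rfloor+1}$. By Theorem~\ref{thm:cut}(i), a trial has at most $Q$ epochs, and $\spn(V)\le\eta\Lambda=1/\eta$ in each of them. Write
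\[
\varepsilon_t=r_t-g+V(s_{t+1})-V(s_t)
\]
for the TD error. Since $g\in[0,1]$, we have $|\eta\varepsilon_t|\le2$ whatever the action and outcome.

\subsection{The Shortfall of a Trial}

\begin{lemma}\label{lem:trial}
In every trial, $\sum_t(g-r_t)\le C$, where the sum is over the steps of the trial.
\end{lemma}

\begin{proof}
An entry of $w$ is updated only while it exceeds $-\iota$, so every entry stays above $-\iota-2$. Over one epoch,
\[
\eta\sum_t\varepsilon_t=\sum_{s,a}w(s,a)\ge-SA(\iota+2).
\]
The values of $V$ telescope within the epoch. As $\iota\ge3$,
\[
\sum_t(g-r_t)\le-\sum_t\varepsilon_t+\spn(V)\le\frac{SA(\iota+2)+1}{\eta}\le\frac{2SA\iota}{\eta}.
\]
Summing over at most $Q$ epochs proves the lemma.
\end{proof}

\subsection{Safe Targets Are Not Rejected}

\begin{lemma}\label{lem:safe}
With probability at least $1-\delta$, no trial with $g\le\rho'$ is rejected.
\end{lemma}

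\begin{proof}
Fix a time $t_0$ and a state $s$. Condition on $\mathcal F_{t_0}$, and suppose that an epoch starts at $t_0$ with a target $g\le\rho'$ and a query $q$ such that $\gap^{\mS}_s(q)<1$. We show that this epoch ends in an alarm at $s$ with probability at most $\delta/(ST)$.

For every $s'$ we have $x_{s'}-q_{s'}<x_s-q_s+1$. Multiplying by $\eta$ gives
\[
V(s')-V(s)\ge\tilde h(s')-\tilde h(s)-\eta .
\]
At a time $t$ of the epoch with $s_t=s$, let $f_t(a)=\E_{t,a}[e^{-\eta(r-g+V(s')-V(s))}]$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:moment}
\sum_a\pi(a\mid s)f_t(a)\le e^{-\eta^2}\le1-\eta^2/2 .
\end{equation}

\emph{Softmax actor.} Let $\gamma=\eta^2/16$ and $\nu(a)=(1-\gamma)\pi(a\mid s)+\gamma/A$. Since $f_t(a)\le e^2<8$, inequality \eqref{eq:moment} gives $\sum_a\nu(a)f_t(a)\le1$. Let $w_t$ be the table before step $t$, and define
\[
X_t=\sum_a\nu(a)e^{-w_t(s,a)},
\]
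stopped at the end of the epoch. It starts at $1$ and changes only when $s_t=s$. At such a time, action $a$ has probability $e^{w_t(s,a)}/\Sigma_t$, where $\Sigma_t=\sum_be^{w_t(s,b)}$. Therefore
\begin{align*}
\E[X_{t+1}-X_t\mid\mathcal F_t]
&=\sum_a\frac{e^{w_t(s,a)}}{\Sigma_t}\,\nu(a)e^{-w_t(s,a)}\big(f_t(a)-1\big)\\
&=\frac1{\Sigma_t}\sum_a\nu(a)\big(f_t(a)-1\big)\le0 .
\end{align*}
An alarm at $s$ forces $X\ge\gamma e^{\iota}/A=\eta^2ST^3/\delta\ge ST/\delta$. By Lemma~\ref{lem:ville}, this has probability at most $\delta/(ST)$.

\emph{Sequential actor.} Here $\pi$ is deterministic. By \eqref{eq:moment}, the stopped process $X_t=e^{-w_t(s,\pi(s))}$ is a supermartingale that starts at $1$. An alarm at $s$ forces $X\ge e^\iota\ge ST/\delta$, so the same bound holds.

Take a union bound over $t_0$ and $s$. With probability at least $1-\delta$, every answer in every trial with $g\le\rho'$ satisfies condition (a) of Theorem~\ref{thm:cut}. Condition (b) holds because $m=S$. If such a trial were rejected, the returned state $i$ would satisfy
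\[
0.9\Lambda\le\gap^{\mS}_i(0)\le\spn(x)\le\Lambda\ln2,
\]
which is false.
\end{proof}

\subsection{Summing over Trials}

Between trials, consider the potential $\Phi=Ut-\sum_{i<t}r_i$. Initially $\Phi=1$.

Take a trial that starts at time $n$ and lasts $N\le n$ steps. Let $D=U-g$, so that $0\le D\le C/n$. We claim that $\sum_t(g-r_t)\le nD$ over this trial. If $g=0$, the left side is nonpositive. Otherwise $nD=C$, and Lemma~\ref{lem:trial} applies. Before $U$ is updated, the trial therefore increases $\Phi$ by
\[
ND+\sum_t(g-r_t)\le(n+N)D\le2C .
\]
If the trial is rejected, the update of $U$ decreases $\Phi$ by exactly $(n+N)D$. So a rejected trial does not increase $\Phi$.

A trial that is not rejected either doubles $t$ or reaches the horizon. There are at most $\log_2(2T)$ such trials. At the end,
\[
UT-\sum_{t\le T}r_t\le\Phi\le1+2C\log_2(2T)\le\Gamma/\eta .
\]
The final $U$ is either $1$ or a rejected target. On the event of Lemma~\ref{lem:safe} it is at least $\rho'$. Hence $\mathrm R(T)\le\eta(H+3)T+\Gamma/\eta$, which proves \eqref{eq:main}.

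With $\eta=\min\{1,\sqrt{\Gamma/T}\}$ we get $\mathrm R(T)\le(2H+4)\sqrt{\Gamma T}$. (If $\Gamma\ge T$, this follows from $\mathrm R(T)\le T$.) If $\log_2S\le\ell$, then \eqref{eq:params} gives $\log Q=O(\ell\log S)$, and so $\Gamma\le A\ln(2A/\delta)\,S^{O(\ell)}$. If $\log_2S>\ell$, then $S^\ell\ge T\ge\mathrm R(T)$. In both cases \eqref{eq:rate} follows, since $\ell\le2\sqrt{\log_2T}$.

\subsection{Computational Cost Analysis}

The recursion of $\Cut$ has at most $\ell+1$ levels. The running calls at one level have disjoint nonempty index sets, and a call on $I$ stores $O(|I|)$ numbers. So the critic stores $O(S\ell)$ numbers.

An answer travels down one chain of calls, and returns travel back up that chain. At most one call then restarts its subcalls. A new call begins with $Y=\emptyset$, so it starts a single chain of slow calls. Processing an answer and assembling the next query therefore takes $O(S\ell)$ operations.

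The softmax actor stores $SA$ scores and samples an action in $O(A)$ operations. It can clear the row $w(s,\cdot)$ on the first visit to $s$ in each epoch. The sequential actor stores $2S$ numbers.

Finally, all scales, centers and queries of the critic are integer multiples of $\Lambda/(5SK)^\ell$ and have absolute value at most $\Lambda$. This gives the stated word length and completes the proofs of both theorems. \qed

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

We use induction on $j$. Suppose first that $\Lambda\le1$ or $m<1$, which includes the cases $j=0$ and $k=0$. The only query is $z$, so (i) holds. If $\Lambda\le1$, then (ii) follows from (a). If $m<1$, then (b) is false, because a maximizer of $x-z$ has gap $0$.

Now let $\Lambda>1$ and $m\ge1$. Since $\lambda=5S\beta$,
\begin{equation}\label{eq:scales}
0<\lambda_y\le\lambda\quad(0\le y\le S),\qquad\qquad \lambda_y\ge5\beta\quad(0\le y\le S-1).
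\end{equation}
Every subcall has scale at most $\lambda\le K^{j-1}$, so the theorem applies to it.

A \emph{stage} begins at each execution of line~\ref{line:stage}. Resets divide a stage into \emph{rounds}. Within a round, $Y$ starts empty and grows one coordinate at a time.

\subsection{Proof of Part (i)}

Until the last lowering, we have
\begin{equation}\label{eq:urange}
0\le z-u<\Lambda-3\lambda .
\end{equation}
Only coordinates in $Y$ are lowered, so $u_{I\setminus Y}$ is constant during a slow call. All of $u$ is constant during a fast call. By the induction hypothesis, a query $q$ posted when $|Y|=y$ satisfies
\begin{equation}\label{eq:qrange}
0\le u_i-q_i\le\lambda_y\quad(i\notin Y),\qquad\qquad
\lambda_y+\beta\le u_i-q_i\le\lambda_y+3\beta\quad(i\in Y).
\end{equation}
As $\lambda_y+3\beta\le2\lambda$, it follows that $z-\Lambda\le q\le z$.

Each coordinate is lowered by less than $\Lambda$ in total. So there are at most $S\Lambda/\beta=5S^2K$ lowerings. Each stage but the last lowers some coordinate by at least $W=\Lambda/(10S)$. So there are at most $10S^2$ stages.

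A stage has at most $10S^2$ resets for each coordinate, and hence at most $11S^3$ rounds. A round executes line~\ref{line:start} at most $S+1\le2S$ times. Altogether, line~\ref{line:start} is executed at most $p=220S^6$ times. Thus there are at most $p$ slow calls, and at most $p+5S^2K\le pK$ fast calls.

Each answer goes to exactly one subcall. The number of queries is therefore at most
\[
p\,(2p)^{j-1}K^k+pK\,(2p)^{j-1}K^{k-1}=(2p)^jK^k .
\]
The call returns only after receiving an answer, so there is at least one query.

\subsection{Proof of Part (ii)}

Assume (a) and (b). In terms of the current $u$, define
\[
M=\max_{i\in I}(x_i-u_i),\qquad d_i=\gap^I_i(u)=M-(x_i-u_i),
\]
and let $M_0$ be the initial value of $M$. Call a lowering \emph{wrong} if it increases $M$. Lowering $i$ is wrong exactly when $d_i<\beta$, and then $M$ increases by at most $\beta$. Any other lowering decreases $d_i$ by $\beta$ and leaves the remaining gaps unchanged.

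We will show that all wrong lowerings lie in one stage. Two observations are used throughout.

First, let $B=\{i\in I:\gap^I_i(z)<\Lambda\}$, so that $|B|\le m$. We have
\begin{equation}\label{eq:identity}
\gap^I_i(z)=d_i+(z_i-u_i)-(M-M_0).
\end{equation}
Since $M\ge M_0$, inequality \eqref{eq:urange} shows that at any time before the last lowering,
\begin{equation}\label{eq:band}
d_i<2\lambda\quad\Longrightarrow\quad i\in B .
\end{equation}

Second, consider a subcall on $J\subseteq I$. Suppose that for every query $q$ posted while it runs, the maximum of $x-q$ over $I$ is attained in $J$. Then $\gap^J_i(q_J)=\gap^I_i(q)$ for $i\in J$. So the subcall satisfies (a) with the vector $x_J$.

\begin{lemma}\label{lem:wrong}
Just before a wrong lowering, more than $m/2$ coordinates $i\in Y$ have $d_i<3\beta$.
\end{lemma}

\begin{proof}
Suppose a fast call returns $i^*$ with $d_{i^*}<\beta$. Both $u$ and $Y$ were constant during this call. Let $y=|Y|$. By \eqref{eq:qrange}, every query $q$ in this period satisfied
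\[
x_{i^*}-q_{i^*}\ge M-d_{i^*}+\lambda_y+\beta>M+\lambda_y\ge x_i-q_i\qquad\text{for all } i\in I\setminus Y .
\]
So the fast call satisfies (a).

Its center is a translate of $u_Y$. Its gaps at the center are therefore $d_i-d_{\min}$, where $d_{\min}=\min_{i\in Y}d_i<\beta$. The returned coordinate has gap less than $\beta$, whereas part (ii) would give at least $(1-\frac1{5S})2\beta>\beta$. So the fast call violates (b). That is, more than $m/2$ coordinates of $Y$ have $d_i-d_{\min}<2\beta$. These coordinates have $d_i<3\beta$.
\end{proof}

Call $u$ \emph{heavy} if more than $m/2$ coordinates of $I$ have $d_i<4\beta$. By Lemma~\ref{lem:wrong}, $u$ is heavy just after every wrong lowering. Other lowerings increase no gap. Hence $u$ is heavy at all times after the first wrong lowering.

Call a lowering of $i$ \emph{close} if $d_i<2\lambda$ just before it.

\begin{lemma}\label{lem:slow}
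Suppose a slow call returns $i^*$ when $|Y|=y$, and that the current round has had no close lowering. Then $d_{i^*}\ge\lambda_y-\beta\ge4\beta$.
\end{lemma}

\begin{proof}
Wrong lowerings are close, so $M$ has been constant during the round. We use induction on $y$.

Each $i\in Y$ was returned earlier in this round, when $Y$ had some size $y'<y$. At that time $d_i\ge\lambda_{y'}-\beta\ge\lambda_y+3\beta$. Any later lowering of $i$ was not close, so it left $d_i\ge2\lambda-\beta\ge\lambda_y+3\beta$. Thus $d_i\ge\lambda_y+3\beta$ for all $i\in Y$, throughout the present slow call. For $y=0$ this statement is vacuous.

In particular, $M$ is attained in $I\setminus Y$. By \eqref{eq:qrange}, every query $q$ in this period satisfies
\[
x_i-q_i\le M-d_i+\lambda_y+3\beta\le M\le\max_{i'\in I\setminus Y}(x_{i'}-q_{i'})\qquad\text{for all } i\in Y .
\]
So the slow call satisfies (a).

Its gaps at its center are the numbers $d_i$ for $i\in I\setminus Y$. By \eqref{eq:band}, at most $m$ of them are below $\lambda_y$, so it also satisfies (b). Part (ii) for the slow call gives
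\[
d_{i^*}\ge\Big(1-\frac1{5S}\Big)\lambda_y\ge\lambda_y-\beta .
\]
A slow call runs only when $y\le S-1$, so this is at least $4\beta$ by \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:heavy}
A stage that starts with $u$ heavy contains no wrong lowering.
\end{lemma}

\begin{proof}
Let $Z$ be the set of coordinates with $d_i<4\beta$ at the start of the stage. Then $|Z|>m/2$, and $Z\subseteq B$ by \eqref{eq:band}.

Suppose that the stage has a wrong lowering, and consider the part of the stage before the first one. There $M$ is constant, so no gap increases, and the coordinates of $Z$ keep $d_i<4\beta$. Each close lowering subtracts $\beta$ from a gap that is below $2\lambda=10S\beta$ and stays nonnegative. So each coordinate has fewer than $10S$ close lowerings, and there are fewer than $10S^2$ in all.

We claim that no $i\in Z$ joins $Y$ in this part of the stage. Before it could join, it would have to be returned by $10S^2$ slow calls, each followed by a reset. These returns lie in distinct rounds. By Lemma~\ref{lem:slow}, each of those rounds contains a close lowering. This exceeds the count above, which proves the claim.

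So $Y\cap Z=\emptyset$ just before the first wrong lowering. At that moment, Lemma~\ref{lem:wrong} and \eqref{eq:band} give $|Y\cap B|>m/2$. Then $|B|\ge|Z|+|Y\cap B|>m$, contradicting (b).
\end{proof}

Every stage that starts after the first wrong lowering starts heavy. By Lemma~\ref{lem:heavy}, $M$ changes in at most one stage. In one stage each coordinate is lowered by less than $W+\beta$. Hence $M-M_0<W+\beta$ at all times.

When the call returns $i$, we have $d_i\ge0$ and $z_i-u_i\ge\Lambda-3\lambda$. By \eqref{eq:identity} and $K\ge40S$,
\[
\gap^I_i(z)\ge\Lambda-3\lambda-W-\beta\ge\Lambda-\frac{4\Lambda}K-\frac{\Lambda}{10S}\ge\Big(1-\frac1{5S}\Big)\Lambda .
\]
This completes the induction and the proof of Theorem~\ref{thm:cut}. \qed

\end{document}
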